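# Thresholds over Incomplete Numerical Data: Small Witnesses for Monotone Aggregate Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** When missing numerical values are independent continuous random variables, computing the probability of a query answer is #P-hard, even for a fixed select-project query. We show that deciding whether this probability exceeds a *fixed* threshold can be far easier.

Our queries are monotone. They use positive relational algebra, arithmetic, and nested conditions HAVING SUM > c, where c is a constant and only positive values are summed. We study two settings. The first has linear arithmetic, integer data, and nulls that are integer shifts of finitely many bounded distributions. The second allows all rational functions, but only finitely many distributions and database constants. In both, the probability exceeds the threshold if and only if it does so on a sub-database whose size is bounded independently of the data. The problem therefore has an existential first-order rewriting and lies in AC⁰.

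For uniform nulls and rational parameters, the rewriting is computable in the first setting. In the second, it is computable if and only if equality of semialgebraic volumes is decidable. In the first setting, allowing one non-integer constant, one difference, or one signed sum makes the problem PP-hard for some query.

## 1 Introduction

Console, Libkin and Peterfreund [3] model a missing number as a marked null with a probability density, and ask how likely a query is to return answers. They prove that this likelihood is #P-hard to compute for a query made of three selections and a projection. They also define a decision version, THRESHOLD, in which a bound δ is fixed along with the query. Their NP-hardness proof for THRESHOLD uses δ = 0 and a much richer query, which counts tuples and compares the counts. This leaves a question: for simple queries, is a fixed threshold as hard as the likelihood itself?

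Consider the query

```
SELECT O.cust FROM Orders O, Prices P
WHERE O.item = P.item AND P.price > O.cap
GROUP BY O.cust HAVING SUM(P.price - O.cap) > 100
```

Suppose that all known values are integers, and that each missing price is uniform on an interval of length 10 with integer endpoints. We want to know whether some customer is returned with probability above 0.95. One null can affect many customers, and a sum can have any number of terms. Sampling cannot settle the question when the probability is very close to 0.95.

We show that there is a number N, independent of the database, such that the answer is yes exactly when it is yes for some N or fewer tuples. No gap around 0.95 is assumed. This holds for every monotone query, in the two settings of Section 4. These settings include the instances on which [3] proves #P-hardness. On those instances the likelihood is #P-hard, while the test of whether it exceeds a fixed δ is in AC⁰.

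The closest earlier results concern propositional logic. Akmal and Williams [1] showed that, for fixed w and rational δ, one can decide in polynomial time whether a w-CNF is satisfied with probability at least δ. Tantau [11] proved that these probabilities have no infinite increasing sequence, and derived bounded witnesses and an AC⁰ bound. We owe the shape of our statements to these two papers, and like them we use sunflowers [5].

Two features of numerical queries take us beyond their setting.

- In a propositional sunflower, each petal fires with probability at least $2^{-w}$ once the core permits it. With continuous nulls there is no such lower bound. For identically distributed nulls, the disjunction of $\bot_0<\bot_i$ over $i\le m$ fails with probability $1/(m+1)$, which is not exponentially small.
- Aggregation has no bounded width. For nulls uniform on $(0,1)$, the event $\bot_1+\dots+\bot_m>1$ has probability $1-1/m!$, and arbitrarily many nulls may be needed to make it true. Queries can also nest such events.

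We handle both by a compactness theorem for bounded-depth monotone formulas with unbounded sums. It can be viewed as a probabilistic counterpart of a fact due to Neumann [9], which also follows from Higman's lemma [7]: the finite sums of a well-ordered set of positive reals are well ordered. DNF sparsification [6] also produces small formulas, but it preserves probabilities only approximately. The classifications for tuple-independent databases [4, 10] concern computing the probability itself.

Section 2 fixes notation. Section 3 presents the compactness theorem, and Section 4 connects it to queries. Section 5 gives the results on query answering and their limits. Section 6 studies when the rewriting can be computed. All proofs are in the appendix.

## 2 Background

### 2.1 Incomplete Databases

We follow [3]. A database $D$ consists of finite bags of tuples over the reals and marked nulls. Each null has a density, and distinct nulls are independent. Drawing a valuation $v$ gives a complete database $v(D)$. The *size* of $D$ is its number of tuple occurrences. A *sub-database* keeps some of these occurrences, with the same densities.

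The algebra RA\* of [3] has selection by $=$ and $<$, projection, product, union and difference, all under bag semantics. It also has grouping with summation, and an operator $\mathrm{Apply}_f$ that appends the value of a rational function $f$. We discard a tuple on which $f$ divides by zero.

A Boolean query returns some number $\#q(v(D))$ of copies of the empty tuple. We write
$$L_{q,k}(D)=P\big(\#q(v(D))>k\big).$$

### 2.2 Ultrafilters

Given an ultrafilter on a set $I$, a property holds for *most* $i$ if the set where it holds belongs to the ultrafilter. We use two standard facts.

- A function on $I$ with finitely many values is constant for most $i$.
- If no finitely many members of a family of sets cover $I$, then some ultrafilter on $I$ contains no member of the family.

## 3 Aggregate Formulas and Their Envelopes

### 3.1 Formulas

Fix finitely many *types*, each with a probability distribution on $\mathbb R$. *Variables* are independent random variables, each distributed according to its type.

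A *kernel* is a Borel function $g:\mathbb R^m\to[0,\infty]$ with a type for each position. We write $g(\bar x)$ only for tuples $\bar x$ of distinct variables of the right types.

A *gate* is a nondecreasing function $[0,\infty]^r\to[0,\infty]$ that commutes with limits of nondecreasing sequences. Examples are addition, maximum, the *product gate* $(a,b)\mapsto\lceil a\rceil\cdot b$ with $0\cdot\infty=0$, and the *threshold gates* $a\mapsto[a>c]$. Here $[\cdot]$ denotes the indicator of a condition.

Fix a finite set of kernels, a finite set of gates, and a depth bound $d$.

**Definition 1.** A *formula* is a tree of depth at most $d$ in which each node is one of the following:

- a leaf $f(\bar x)$, where $f$ is one of the fixed kernels;
- one of the fixed gates, applied to its children;
- the sum of its children, of which there may be finitely or countably many.

A *pruning* is obtained by deleting some children of sum nodes, together with their subtrees. Its *size* is its number of nodes.

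A formula $F$ defines a random variable $\mathrm{val}(F)$ in $[0,\infty]$, and pruning can only decrease it. The union of two prunings of $F$ is again a pruning. We call $F$ *Boolean* if its root is a threshold gate, and then write $P(F)$ for the probability that $\mathrm{val}(F)=1$.

### 3.2 Envelopes

An envelope bounds a formula by a function of a few variables. The idea is to replace many summands that share a few variables by infinitely many conditionally independent copies of them.

Let $g$ be a kernel and $K$ a list of some of its positions, called the *core*. Define a kernel $g^K$ on these positions as follows. Fix the core to $\bar a$ and draw the other arguments independently. If $g$ is positive with positive probability, put $g^K(\bar a)=\infty$. Otherwise put $g^K(\bar a)=0$.

**Definition 2.** *Envelopes* $e$, their kernels $g_e$, and the relation "$F$ *fits* $e$ at $\bar x$" are defined inductively. Below, $\bar y_b$ and $\bar z_b$ are subtuples of $\bar x$, given by lists of positions that are part of the envelope.

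1. A fixed kernel $f$ is an envelope with kernel $f$. Only the leaf $f(\bar x)$ fits it at $\bar x$.
2. A fixed gate $\varphi$ and envelopes $e_1,\dots,e_r$ give an envelope with kernel $\varphi(g_{e_1}(\bar y_1),\dots,g_{e_r}(\bar y_r))$. A formula fits it if its root is $\varphi$ and, for each $b$, its $b$-th child fits $e_b$ at $\bar y_b$.
3. Envelopes $e_1,\dots,e_l$ and envelopes $h_1,\dots,h_p$ with cores $K_1,\dots,K_p$ give an envelope with kernel
$$\sum_{b\le l}g_{e_b}(\bar y_b)+\sum_{b\le p}g_{h_b}^{K_b}(\bar z_b).$$
A formula fits it if its root is a sum and two conditions hold. First, $l$ distinct children fit $e_1,\dots,e_l$ at $\bar y_1,\dots,\bar y_l$ respectively. Second, every other child fits some $h_b$ at a tuple whose $K_b$-part is $\bar z_b$.

**Lemma 3.** *If $F$ fits $e$ at $\bar x$, then $\mathrm{val}(F)\le g_e(\bar x)$ almost surely.*

### 3.3 Compactness

Put $\rho(a)=a/(1+a)$ and $\rho(\infty)=1$. Two random variables $Y,Y'$ are *ε-close* if $\mathbb E|\rho(Y)-\rho(Y')|\le\varepsilon$. The next lemma says that every family of formulas approaches an envelope from below, and that prunings of bounded size already do so.

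**Lemma 4.** *Let $(F_i)_{i\in I}$ be formulas and let $\mathcal U$ be an ultrafilter on $I$. There are an envelope $e$ and tuples $\bar x_i$ such that:*

*(a) most $F_i$ fit $e$ at $\bar x_i$;*

*(b) for every $\varepsilon>0$ there is an $N$ such that most $F_i$ have a pruning of size at most $N$ whose value is ε-close to $g_e(\bar x_i)$.*

An envelope whose outermost rule is a threshold gate is also called *Boolean*, and $P(e)$ is the probability that its kernel equals 1. A *renaming* is an injective substitution of variables that preserves types.

**Theorem 5.** *For every real δ there are*

- *a finite set $\mathcal W$ of finite Boolean formulas, each of probability greater than δ, and*
- *a finite set $\mathcal E$ of Boolean envelopes, each of probability at most δ,*

*such that every Boolean formula either has a pruning that is a renaming of a member of $\mathcal W$, or fits a member of $\mathcal E$.*

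The first alternative certifies $P(F)>\delta$, and the second certifies $P(F)\le\delta$. A DNF of bounded width is a threshold of a sum of leaves, so the theorem includes the existence of bounded witnesses in the propositional case.

## 4 Query Language: Monotone Aggregation

For a constant $c\ge0$, the operator $\mathrm{Having}^{\,j,c}_{\,\bar\imath}$ groups its input by the columns $\bar\imath$. It returns one copy of each group key for which the positive values in column $j$ add up to more than $c$. This operator is definable in RA\*. Applied to a column of ones, it expresses COUNT > c and duplicate elimination.

**Definition 6.** A query is *monotone* if it is built from base relations by selection, projection, product, union, Apply and Having. It is *linear* if all its functions are affine and all its coefficients and constants are rational.

Each of the following settings fixes a finite set of *base densities*.

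- **The linear setting.** The query is linear and the base densities have bounded support. Database constants are arbitrary integers. Each null is $m+\xi$, where the *offset* $m$ is an arbitrary integer given in the input and $\xi$ has a base density.
- **The algebraic setting.** The query is any monotone query and the base densities are arbitrary. Each null has a base density. Database constants come from a fixed finite set.

Data with a fixed number of decimal places fall under the linear setting after rescaling. A setting is *uniform* if its base densities are uniform on intervals with rational endpoints.

The next lemma translates queries into formulas, in the manner of provenance for aggregates [2]. The restrictions in the two settings ensure that finitely many kernels suffice.

**Lemma 7.** *Fix a monotone Boolean query $q$, an integer $k\ge0$, and one of the two settings. There are finite sets of kernels and gates, and a depth bound, such that each database $D$ has a finite Boolean formula $F_D$ with the following properties.*

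- *Some leaves of $F_D$, all of them children of sums, are tagged with tuple occurrences of $D$.*
- *For each sub-database $D'$, deleting the leaves whose tags lie outside $D'$ gives a formula that almost surely equals $[\#q(v(D'))>k]$.*

*In the linear setting, $F_D$ can be computed in polynomial time.*

## 5 Query Answering

We study the following problem from [3].

> **THRESHOLD[q, ∘, k, δ]**
> **Parameters:** a Boolean query $q$, a comparison $\circ\in\{<,=,>\}$, an integer $k\ge0$, and $\delta\in[0,1]$
> **Input:** an incomplete database $D$
> **Problem:** is $P(\#q(v(D))\circ k)>\delta$?

The version in [3] also takes a tuple of intervals to which answers must belong. If their finite endpoints are constants allowed by the setting, they can be stored in an extra relation and checked by selections. We therefore treat only Boolean queries.

### 5.1 Small Witnesses

**Theorem 8.** *Fix a monotone Boolean query $q$, an integer $k\ge0$, a real δ, and either the linear or the algebraic setting. There is an $N$ such that, for every database $D$ of that setting,*
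$$L_{q,k}(D)>\delta\iff L_{q,k}(D')>\delta\ \text{ for some sub-database }D'\text{ of size at most }N.$$
*Moreover, the set of all values $L_{q,k}(D)$ in that setting is well ordered.*

A *rewriting* is a sentence that existentially chooses boundedly many tuple occurrences and applies a quantifier-free test to them. The test may ask which entries are nulls, which nulls coincide, and which base densities they have. In the linear setting it may also use linear inequalities between constants and offsets. In the algebraic setting it may ask which of the allowed constants an entry is.

**Corollary 9.** *Under the assumptions of Theorem 8, THRESHOLD[q, >, k, δ] has a rewriting. It is in AC⁰ when the database is given as a table of fixed-width binary fields.*

The #P-hardness reduction of [3] uses a query without arithmetic, integer constants, and nulls uniform on $(0,2)$. It thus lies within the uniform linear setting.

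### 5.2 The Opposite Comparison

For the comparison $<$, we must decide whether the probability of a monotone event is *strictly below* a bound. Once an envelope is found, what remains is to test whether the formula falls short of it with positive probability.

**Theorem 10.** *In the uniform linear setting, THRESHOLD[q, <, k, δ] is in NP for every linear Boolean query $q$, every $k$ and every δ. It is NP-complete for some select-project query with $k=1$ and $\delta=1/2$.*

### 5.3 Limits of the Approach

Small changes to the linear setting restore the full hardness of counting.

**Theorem 11.** *Take the linear setting with a single base density, uniform on $(0,2)$. After any one of the following changes, THRESHOLD[q, >, 0, 1/2] is PP-hard for some fixed query $q$:*

1. *the database may contain one non-integer rational constant;*
2. *one null may be uniform on an arbitrary interval with integer endpoints;*
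3. *the query may multiply two columns;*
4. *the query may use one difference;*
5. *one Having operator may sum values of both signs.*

*Without any of these changes, THRESHOLD[q, =, 1, 1/2] is PP-hard for some linear query $q$.*

## 6 Computing the Rewriting

Lemma 4 gives no value for $N$. However, both alternatives in Theorem 5 are first-order properties of formulas. We can therefore search for $\mathcal W$ and $\mathcal E$ together with a proof that they cover all cases. The idea of certifying a finite basis through its complement goes back to Valk and Jantzen [12].

The search has to compare probabilities with δ. With nonlinear arithmetic, this leads to the problem VOLEQ: given two semialgebraic subsets of $(0,1)^n$ defined over $\mathbb Q$, decide whether they have the same volume. Every real period is effectively a difference of volumes of compact semialgebraic sets [13, Corollary 2.19]. Hence VOLEQ is a form of the equality problem for periods posed by Kontsevich and Zagier [8].

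**Theorem 12.** *Let δ and all constants and coefficients of $q$ be rational.*

*(a) In the uniform linear setting, a bound $N$ for Theorem 8 and a rewriting can be computed from $q$, $k$, δ and the base densities.*

*(b) Consider the algebraic setting with nulls uniform on $(0,1)$ and no database constants. An algorithm computing a rewriting from $q$, $k$ and δ exists if and only if VOLEQ is decidable.*

## 7 Conclusion

In the linear and algebraic settings, whether a monotone query exceeds a fixed likelihood is decided by a bounded number of tuples, although the likelihood itself can be #P-hard. We have no estimate on that number, so the result does not yet give a practical algorithm. It would be useful to find query classes for which it is small. We also leave open the linear setting with unbounded base densities, such as normal ones, and the comparison $=$ for queries without grouping.

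---

## A Proofs of Section 3

### A.1 Proof of Lemma 3

We use induction on the envelope. Rule 1 is immediate, and rule 2 follows from monotonicity of gates.

For rule 3, Fubini's theorem shows that $g(\bar y)=0$ almost surely on the event $g^K(\bar y_K)=0$, where $\bar y_K$ is the $K$-part of $\bar y$. So a child that fits $h_b$ with core $\bar z_b$ vanishes almost surely where $g_{h_b}^{K_b}(\bar z_b)=0$. There are only countably many children, and $g_{h_b}^{K_b}$ takes only the values $0$ and $\infty$. It therefore bounds the sum of all such children. The remaining $l$ children are bounded by induction. ∎

### A.2 Proof of Lemma 4

We first record a continuity property.

**Claim 1.** *Let $\varphi$ be a gate and let $\varepsilon>0$. Fix the joint distribution of random variables $G_1,\dots,G_r$. There is an $\eta>0$ with the following property. If each $Y_b$ is almost surely at most $G_b$ and is η-close to it, then $\varphi(Y_1,\dots,Y_r)$ is ε-close to $\varphi(G_1,\dots,G_r)$.*

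*Proof.* Put $G_b^\kappa=\rho^{-1}(\max(\rho(G_b)-\kappa,0))$. As $\kappa\downarrow0$, we have $G_b^\kappa\uparrow G_b$, and hence $\varphi(\bar G^\kappa)\uparrow\varphi(\bar G)$. Choose $\kappa$ so that these two are $\varepsilon/2$-close. This choice depends only on the joint distribution.

By Markov's inequality, $P(Y_b<G_b^\kappa)\le\eta/\kappa$. Outside these $r$ events we have $\varphi(\bar G^\kappa)\le\varphi(\bar Y)\le\varphi(\bar G)$. So $\eta=\varepsilon\kappa/(2r)$ works. ∎

We will also need to *merge* tuples. Suppose that each $i$ comes with a fixed number of tuples of fixed lengths. Let $\bar x_i$ list the variables occurring in them, in order of first occurrence. There are finitely many possible overlap patterns. So for most $i$, the given tuples are subtuples of $\bar x_i$ at the same positions, and their joint distribution is the same.

We prove the lemma by induction on the depth, for all index sets and ultrafilters at once. There are finitely many kinds of root, so most $F_i$ have the same kind.

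**Leaves.** If most $F_i$ are leaves $f(\bar x_i)$, take $e=f$ and prune nothing.

**Gates.** Suppose most roots are the gate $\varphi$. For each $b$, apply the induction hypothesis to the family of $b$-th children. Merge the resulting tuples and use rule 2. This gives (a). For (b), prune each child as the induction hypothesis allows, and apply Lemma 3 and Claim 1.

**Sums.** Suppose most roots are sums, and discard the other indices. Let $\Pi$ be the set of pairs $(i,t)$ in which $t$ is a child of the root of $F_i$.

A *sunflower* consists of an envelope $h$, a core $K$, and tuples $\bar c_i$. It *covers* $(i,t)$ if $t$ fits $h$ at some tuple whose $K$-part is $\bar c_i$.

The sunflower is *saturated* if, for every $M$ and every $\eta>0$, there is an $N$ such that the root of most $F_i$ has $M$ distinct children $t_1,\dots,t_M$ with these properties:

- each $t_s$ fits $h$ at a tuple $\bar y_s$ whose $K$-part is $\bar c_i$;
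- outside $K$, the tuples $\bar y_1,\dots,\bar y_M$ have no variable in common pairwise;
- each $t_s$ has a pruning of size at most $N$ that is η-close to $g_h(\bar y_s)$.

Call $S\subseteq\Pi$ *small* if there are finitely many saturated sunflowers and a number $l$ such that, for most $i$, all but at most $l$ of the pairs $(i,t)\in S$ are covered by one of them. Subsets and finite unions of small sets are small.

**Claim 2.** *$\Pi$ is small.*

*Proof.* Suppose not. Then some ultrafilter $\mathcal V$ on $\Pi$ contains no small set. Taking no sunflowers in the definition of smallness gives two facts:

(i) If $S\in\mathcal V$, then most $i$ occur in some pair of $S$.

(ii) A set with a bounded number of pairs for each $i$ is not in $\mathcal V$.

Apply the induction hypothesis to the children, indexed by $\Pi$, with the ultrafilter $\mathcal V$. We obtain an envelope $h$ and tuples $\bar y_{i,t}$.

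Call a position $a$ *fixed* if there are variables $c_{i,a}$, depending only on $i$ and $a$, such that position $a$ of $\bar y_{i,t}$ equals $c_{i,a}$ for $\mathcal V$-most $(i,t)$. Let $K$ list the fixed positions, and let $\bar c_i$ list the corresponding variables. Let $S_0$ consist of the pairs for which $t$ fits $h$ at $\bar y_{i,t}$ and the $K$-part of this tuple is $\bar c_i$. Then $S_0\in\mathcal V$, and the sunflower $(h,K,(\bar c_i))$ covers all of $S_0$.

We show that this sunflower is saturated. Given $M$ and $\eta$, part (b) of the induction hypothesis gives an $N$ and a set $S_1\subseteq S_0$ in $\mathcal V$ on which the required prunings exist. We choose $t_1(i),\dots,t_M(i)$ from $S_1$ one after another, for most $i$.

Suppose $t_1(i),\dots,t_s(i)$ have been chosen for most $i$. Remove the following pairs from $S_1$.

- Remove the pairs whose index $i$ is not among those indices. By (i), they form a set outside $\mathcal V$.
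- Remove the pairs $(i,t_u(i))$ with $u\le s$. By (ii), they form a set outside $\mathcal V$.
- For each position $a\notin K$, each $u\le s$ and each position $a'$, remove the pairs in which position $a$ of $\bar y_{i,t}$ equals position $a'$ of $\bar y_{i,t_u(i)}$. Since $a$ is not fixed, they form a set outside $\mathcal V$.

We removed finitely many sets outside $\mathcal V$, so the remainder is in $\mathcal V$. By (i), it supplies $t_{s+1}(i)$ for most $i$.

The sunflower is thus saturated. Hence $S_0$ is small, which contradicts $S_0\in\mathcal V$. ∎

Let $(h_b,K_b,(\bar c_{b,i}))$, for $b=1,\dots,p$, be saturated sunflowers witnessing Claim 2. For most $i$, the number of uncovered children is the same number $l$. List these children in any order, and apply the induction hypothesis along $\mathcal U$ to each of the $l$ resulting families. This gives envelopes $e_1,\dots,e_l$ and tuples $\bar y_{b,i}$. Merge these tuples with the $\bar c_{b,i}$ and use rule 3. The resulting envelope $e$ satisfies (a).

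For (b), put
$$H_0=\sum_{b\le l}g_{e_b}(\bar y_{b,i}),\qquad H_b=g_{h_b}^{K_b}(\bar c_{b,i})\quad(1\le b\le p).$$
Each $H_b$ with $b\ge1$ is $0$ or $\infty$, so $g_e(\bar x_i)=\max(H_0,\dots,H_p)$.

It suffices to find, for each $b$ and each $\eta>0$, a pruning of most $F_i$ that has bounded size, is almost surely at most $H_b$, and is η-close to $H_b$. Indeed, the value of the union of these $p+1$ prunings is at least the maximum of their values and at most $g_e(\bar x_i)$. Claim 1 for the maximum then gives (b).

For $H_0$, keep only the $l$ uncovered children and prune them by the induction hypothesis. Claim 1 for addition applies.

For $b\ge1$, consider $M$ copies of $g_{h_b}$ that share the core $\bar c_{b,i}$ and have otherwise disjoint arguments. Given the core, they are independent, identically distributed and nonnegative. Where $H_b=0$, they all vanish almost surely. Where $H_b=\infty$, each is positive with positive probability, so their sum tends to infinity almost surely as $M$ grows.

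We can thus fix $M$, independently of $i$, so that this sum is $\eta/2$-close to $H_b$. By saturation and Claim 1 for addition, most $F_i$ have $M$ children with prunings of bounded size whose total is at most this sum and $\eta/2$-close to it. Keeping only these gives the required pruning. ∎

### A.3 Proof of Theorem 5

Let $I$ be the set of all Boolean formulas up to isomorphism. Consider the following subsets of $I$:

- for each finite Boolean $W$ with $P(W)>\delta$, the formulas that have a renaming of $W$ as a pruning;
- for each Boolean envelope $e$ with $P(e)\le\delta$, the formulas that fit $e$.

If no finitely many of these sets cover $I$, some ultrafilter contains none of them. Apply Lemma 4 to this ultrafilter. The resulting envelope $e$ is Boolean, because most formulas fit it.

If $P(e)\le\delta$, then part (a) contradicts the choice of the ultrafilter. If $P(e)>\delta$, apply part (b) with $\varepsilon<(P(e)-\delta)/2$. Since $\rho(1)=1/2$, most formulas have a pruning of size at most $N$ and probability greater than δ. Up to renaming, there are finitely many formulas of size at most $N$. One of them therefore serves for most formulas, which is again a contradiction. ∎

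## B Proof of Lemma 7

The variables are the nulls in the algebraic setting, and the terms $\xi$ in the linear setting. Types are the base densities. A *symbolic tuple* is a tuple of rational functions of the variables. A nonzero polynomial vanishes with probability zero. Hence distinct symbolic tuples almost surely have distinct values, and denominators that are not identically zero almost surely do not vanish.

For each subquery $p$ we construct finitely many symbolic tuples $t$ and formulas $F_{p,t}$. The invariant is that, almost surely, $p(v(D))$ consists of the tuples $v(t)$ with multiplicities $\mathrm{val}(F_{p,t})$. All products below use the product gate. Its first argument is always an integer, so the ceiling has no effect.

- For a base relation, $F_{p,t}$ is a sum with one constant leaf 1 for each occurrence of $t$, tagged with that occurrence.
- For a selection with condition $\theta$, multiply the formula of $t$ by the leaf $[\theta(t)]$.
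- For a projection or a union, sum the formulas of the tuples that yield $t$.
- For a product, multiply the formulas of the two components.
- For Apply, extend the symbolic tuple and keep its formula. Discard the tuple if the denominator becomes identically zero.
- For $\mathrm{Having}^{\,j,c}_{\,\bar\imath}(p)$, give the key $u$ the formula
$$\Big[\sum_{t:\ t_{\bar\imath}=u}F_{p,t}\cdot w(t_j)>c\Big],\qquad w(a)=\min(\max(a,0),\,c+1),$$
where $w(t_j)$ is a leaf. Capping a summand at $c+1$ does not change the comparison.

Leaves are set to 0 where a denominator vanishes. Finally, $F_D$ applies the gate $[\,\cdot>k]$ to the formula of the empty tuple, or to an empty sum if there is none.

Each rule preserves the invariant. The same induction proves the invariant for $D'$ when the leaves with tags outside $D'$ are deleted. The depth and the gates depend only on $q$ and $k$. Each subquery has polynomially many symbolic tuples, so $F_D$ has polynomial size. In the linear setting the tuples are affine, and the construction takes polynomial time.

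It remains to bound the set of kernels. Every entry of a symbolic tuple is obtained by substituting entries of $D$ into one of finitely many expressions determined by $q$. In the algebraic setting, this leaves finitely many kernels at once.

In the linear setting, each untagged leaf has the form $[A>0]$, $[A=0]$ or $w(A)$, where
$$A=a_0+a_1\xi_1+\dots+a_r\xi_r.$$
The vector $(a_1,\dots,a_r)$ comes from a finite set, and $a_0\in B^{-1}\mathbb Z$ for an integer $B$ depending only on $q$. The base densities have bounded support, so $|A-a_0|$ is almost surely bounded by a fixed number. When $|a_0|$ is large, the leaf is therefore almost surely constant, with value $0$, $1$ or $c+1$. We replace it by that constant. Only finitely many other values of $a_0$ remain. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 8

Apply Theorem 5 to the formulas of Lemma 7, and let $N$ be the largest size of a member of $\mathcal W$ (or 0 if $\mathcal W$ is empty).

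Suppose $L_{q,k}(D)>\delta$. By Lemma 3, $F_D$ fits no member of $\mathcal E$. So it has a pruning $W$ of size at most $N$ with $P(W)>\delta$. Let $D'$ consist of the occurrences that tag leaves of $W$. Then $W$ is also a pruning of the formula that Lemma 7 associates with $D'$. Hence $L_{q,k}(D')\ge P(W)>\delta$.

Conversely, Lemma 7 gives $L_{q,k}(D')\le L_{q,k}(D)$ for every sub-database $D'$.

The argument also shows that every likelihood above δ is at least $\min_{W\in\mathcal W}P(W)$, which exceeds δ. As δ was arbitrary, no sequence of likelihoods decreases strictly to a limit. They are therefore well ordered. ∎

### C.2 Proof of Corollary 9

In the algebraic setting, there are finitely many databases of size at most $N$ up to renaming nulls. The rewriting lists those whose likelihood exceeds δ.

In the linear setting, the *shape* of a database records its number of occurrences in each relation, which entries are nulls, which nulls coincide, and their base densities. There are finitely many shapes of size at most $N$.

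For a given shape, the construction in Appendix B depends on the constants and offsets in only two ways. It checks which symbolic tuples coincide, and it finds, for each leaf, either the value of $a_0$ or that $a_0$ is large and of a given sign. Both are determined by finitely many linear inequalities in the constants and offsets. Thus $L_{q,k}(D')>\delta$ is a Boolean combination of such inequalities. The rewriting is the disjunction over all shapes.

Equality of identifiers and fixed linear inequalities between binary integers can be tested in AC⁰. The rewriting is a disjunction of polynomially many such constant-size combinations of tests. ∎

### C.3 Proof of Theorem 10

We need the following observation, which is used again in Appendix D.

**Claim 3.** *In the uniform linear setting, the kernel of each envelope is piecewise affine on the product of the supports. It has finitely many rational polyhedral pieces, and may equal $\infty$ on some of them. This description can be computed from the envelope. The same holds for the value of a finite formula.*

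*Proof.* The property holds for leaves, and is preserved by addition and by threshold gates. The finite values of such a function are bounded. Its ceiling is therefore piecewise constant with finitely many pieces, so the product gate preserves the property too.

Finally, $g^K(\bar a)=\infty$ exactly when the fibre of $\{g>0\}$ over $\bar a$, taken within the supports, has nonempty interior. Quantifier elimination for linear real arithmetic describes these $\bar a$ by rational linear inequalities. ∎

The case $k=0$ is trivial. For $k\ge1$, let $F_D$ be the formula for the event $\#q>k-1$ and put $\theta=1-\delta$. We must decide whether $P(F_D)<\theta$. Fix $\mathcal W$ and $\mathcal E$ from Theorem 5 for the bound $\theta$.

Whether $F_D$ fits a fixed envelope at a given tuple can be checked in polynomial time, directly from Definition 2. If $F_D$ fits no member of $\mathcal E$, then $P(F_D)>\theta$ and we reject. Otherwise we find $e\in\mathcal E$ and $\bar x$ such that $F_D$ fits $e$ at $\bar x$. If $P(e)<\theta$, we accept. If $P(e)=\theta$, then by Lemma 3 we should accept exactly when
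$$P\big(g_e(\bar x)=1\ \text{ and }\ \mathrm{val}(F_D)=0\big)>0.$$

To test this, guess a polyhedral piece of $\{g_e=1\}$, an affine piece for every leaf of $F_D$, and the outcome of every threshold gate, with outcome 0 at the root. These guesses determine all multiplicities. The input of each threshold gate then becomes an affine function with coefficients of polynomial length.

The valuations consistent with the guesses thus form a polyhedron with a description of polynomial size. The displayed probability is positive exactly when one of these polyhedra has nonempty interior within the supports. Linear programming decides this, so the problem is in NP.

For hardness, we use the encoding of [3]. Let
$$q_4(R)=\pi_\emptyset\,\sigma_{\$1<\$2}\,\sigma_{\$3<\$4}\,\sigma_{\$5<\$6}\,\sigma_{\$7<\$8}(R).$$
Give each propositional variable $x$ a null $\bot_x$ uniform on $(0,2)$. Encode $x$ by the pair $(1,\bot_x)$, encode $\neg x$ by $(\bot_x,1)$, and pad with $(0,1)$. A DNF of width at most four then becomes a relation on which $q_4$ is nonempty with the probability of that DNF.

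Given a 3-CNF $\psi$ and a new variable $z$, encode $z\wedge\neg\psi$, as in [1]. The answer is empty with probability $1/2+P(\psi)/2$. This exceeds $1/2$ exactly when $\psi$ is satisfiable. ∎

### C.4 Proof of Theorem 11

It is PP-complete to decide whether a circuit $C_1$ accepts fewer than half of its inputs. Let $C_2$ be a circuit on the same inputs that accepts exactly half of them.

Introducing a variable for each gate turns these circuits into 3-CNFs with the same numbers of satisfying assignments. By adding variables forced to be false, we may assume that both have $n$ variables. Let $\phi_1,\phi_2$ be their negations, which are 3-DNFs. Then $\tau=P(\phi_2)$ is a known multiple of $2^{-n}$, and deciding whether $P(\phi_1)>\tau$ is PP-hard.

Each construction below produces an event of probability
$$\tfrac12\big(P(\phi_1)+1-\tau\big),$$
which exceeds $1/2$ exactly when $P(\phi_1)>\tau$. We use $q_4$ and the encoding from C.3, with a new variable $z$ and its null $\bot_z$.

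1. Encode the terms of $\neg z\wedge\phi_1$, together with one further term $1+\tau<\bot_z$. The two events are disjoint and have probabilities $P(\phi_1)/2$ and $(1-\tau)/2$.
2. Use the same construction with $\bot_z$ uniform on $(0,2^{n+1})$. Replace the constants $1$ and $1+\tau$ with which it is compared by the integers $2^n$ and $2^n(1+\tau)$.
3. Use construction 1, but store $(2^n(1+\tau),\,2^n,\,\bot_z)$ in a separate relation. Test the further term there by $\$1<\$2\cdot\$3$.
4. Let $R_1$ encode $z\wedge\phi_1$, let $R_2$ encode $z\vee\phi_2$, and let $U$ hold one tuple. The query $q_4(R_1)\cup(\pi_\emptyset(U)\setminus q_4(R_2))$ is nonempty exactly when $(z\wedge\phi_1)\vee(\neg z\wedge\neg\phi_2)$ holds.
5. With the same relations, eliminate duplicates from $q_4(R_1)$ and from $q_4(R_2)$. Attach the values $1$, $1$ and $-1$ to $\pi_\emptyset(U)$ and to these two results respectively. The sum of the attached values is positive on the same event as in construction 4.

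For the last assertion, let $R_1$ encode $\neg z\vee\phi_1$ and let $R_2$ encode $\neg z\wedge\phi_2$. Eliminate duplicates from $q_4(R_1)$ and from $q_4(R_2)$, and take the union. It has exactly one tuple precisely when $(z\wedge\phi_1)\vee(\neg z\wedge\neg\phi_2)$ holds. ∎

## D Proof of Theorem 12

In both parts, the kernels, gates and depth bound of Lemma 7 can be computed from the given parameters.

**The search.** Suppose we can compare δ with the probability of any finite Boolean formula and of any Boolean envelope. We show how to find $\mathcal W$ and $\mathcal E$.

Represent a formula as a relational structure whose elements are its nodes and variables. Its relations record the root, children, labels, leaf arguments and types. The depth is bounded and the sets of labels are finite. So a single first-order sentence $\alpha$ has, as its finite and countable models, exactly the Boolean formulas, possibly with unused variables. This is why Definition 1 allows infinite sums.

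Having a given finite pruning up to renaming is a first-order property. By induction on Definition 2, so is fitting a given envelope. For finite $\mathcal W$ and $\mathcal E$, let $\beta_{\mathcal W,\mathcal E}$ state that one of the alternatives in Theorem 5 holds.

By Theorem 5 and the Löwenheim–Skolem theorem, $\alpha\to\beta_{\mathcal W,\mathcal E}$ is valid for some pair satisfying the probability bounds. We enumerate all pairs satisfying these bounds, together with all first-order proofs. By completeness, we eventually find a proof for one such pair. The argument in C.1 then gives $N$.

To obtain the rewriting, it remains to decide which of the finitely many cases in C.2 have likelihood above δ. In the linear setting, Presburger arithmetic decides whether a case can occur and supplies a database for it. We then compare the probability of its formula with δ. In the algebraic setting, we list the databases directly.

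**Part (a).** By Claim 3, each probability to be compared is the normalized volume of a computable finite union of bounded rational polyhedra. It is therefore a computable rational number, and the search applies.

**Part (b), if VOLEQ is decidable.** The leaves are bounded semialgebraic functions defined over $\mathbb Q$. The proof of Claim 3, with quantifier elimination for real closed fields, shows that every Boolean envelope and finite Boolean formula defines a computable semialgebraic subset of a unit cube.

We use VOLEQ to test whether its volume equals δ, which is the volume of a rational box. If it does not, we approximate the volume until the comparison is settled. For this, count the grid cells contained in the set and the grid cells that meet it. These give lower and upper bounds, which converge because the boundary has measure zero. So the search applies.

**Part (b), if rewritings are computable.** Given $S_1,S_2\subseteq(0,1)^n$, consider the following subset of $(0,1)^{n+1}$:
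$$S=\{(\bar x,z): z<\tfrac12,\ \bar x\in S_1\}\ \cup\ \{(\bar x,z): z>\tfrac12,\ \bar x\notin S_2\}.$$
Its volume exceeds $1/2$ exactly when $\mathrm{vol}(S_1)>\mathrm{vol}(S_2)$.

Write $S$ as a finite union of systems of polynomial equations and strict inequalities. Using Apply, selection, projection and union, we obtain a monotone Boolean query that tests whether a tuple belongs to $S$. Compute its rewriting for $k=0$ and $\delta=1/2$, and evaluate it on a single tuple of $n+1$ distinct nulls. This decides whether $\mathrm{vol}(S_1)>\mathrm{vol}(S_2)$. Repeating with $S_1$ and $S_2$ exchanged decides VOLEQ. ∎
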